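# Approximation Schemes for Packing and Covering Problems of Bounded Branch-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct approximation schemes for packing and covering integer programs with non-negative rational data whose constraint matrix, together with its slack columns, has branch-width at most $k$. The number of constraints, the coefficients and the upper bounds on the variables are otherwise arbitrary, and every constraint is satisfied exactly. On an input of length $|I|$, a packing within a factor $1-\varepsilon$ of the optimum is found in time $|I|^{O(k/\varepsilon)}$, and a cover within a factor $1+\varepsilon$ in time $|I|^{O(k^2/\varepsilon)}$. For $k=1$ the time can be made polynomial in $|I|$ and $1/\varepsilon$.

## 1. Introduction

Chandra, Hirschberg and Wong [7] gave approximation schemes for multiple-choice knapsack problems and for the integer knapsack problem with a fixed number of constraints. Their work leads one to ask which other matrices admit such schemes in the following two problems.

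Given a non-negative rational $m\times n$ matrix $A=(a_{ij})$, non-negative rational vectors $b,c$, and bounds $u_j\in\{0,1,2,\dots,\infty\}$, find an integer vector $0\le x\le u$ to

$$\text{maximize } c\cdot x \quad\text{subject to } Ax\le b \qquad\text{(packing)},\tag{1}$$

$$\text{minimize } c\cdot x \quad\text{subject to } Ax\ge b \qquad\text{(covering)}.\tag{2}$$

These problems contain independent set and set cover, so $A$ must be restricted. In the matrices of [7], the rows and columns can be split recursively so that the two sides of each split interact through only a few linear forms. We show that this property alone is sufficient.

Let $R$ and $C$ be the sets of rows and columns. For $U\subseteq R\cup C$ put

$$\lambda(U)=\operatorname{rank}A[R\setminus U,\;C\cap U]+\operatorname{rank}A[R\cap U,\;C\setminus U].$$

A *layout* is a rooted tree whose leaves are the elements of $R\cup C$ and whose other nodes have two children each. Let $U_v$ be the set of leaves at or below a node $v$. The width of the layout is $\max_v\lambda(U_v)$, and the *width* of $A$ is the least width of a layout. This is the branch-width of the column matroid of $A$ with the identity matrix adjoined. (Some authors add 1.) Here are some examples.

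- A matrix with $k$ rows has width at most $k$.
- The width of a block-diagonal matrix is at most the largest width of a block, and an extra row or column adds at most 1. Thus the $k$-dimensional multiple-choice knapsack problem has width at most $k+1$. The width is also bounded when any number of blocks, each with few rows, are linked by a few rows and columns.
- If items have $d$-dimensional weights and every set of a laminar family has its own capacity vector, the width is at most $d$, whatever the depth of the family.
- The matrix $a_{ij}=w_j\rho^{|i-j|}$, with $w_j>0$ and $0<\rho<1$, has width at most 2, although it has full rank and no zero entry.

For a fixed number $k$ of rows, schemes for bounded variables were given by Frieze and Clarke [11], and for the multiple-choice version by Patt-Shamir and Rawitz [18]. Bringmann, Kulik and Węgrzycki [5] recently obtained time $n^{(k-1)/(2\varepsilon)+O(k)}$ for binary packing with $k$ rows.

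For many rows, Cunningham and Geelen [10] solve non-negative integer programs of bounded branch-width exactly, but in pseudo-polynomial time. Polynomial time is possible for programs of bounded treewidth or with block structure if the constraints may be slightly violated [4, 6]. The closest result without violation is that of Ahmadian and Friggstad [1]. It treats packing when each column has at most two non-zero entries and the resulting graph has bounded treewidth or, more generally, excludes a minor. We know of no earlier scheme for all matrices of width 2.

Our results are as follows. For matrices of width at most $k$ and $0<\varepsilon<1$, deterministic algorithms return feasible solutions of

- problem (1), with value at least $(1-\varepsilon)\mathrm{OPT}$, in time $|I|^{O(k/\varepsilon)}$ (Theorem 2.7);
- problem (2), with cost at most $(1+\varepsilon)\mathrm{OPT}$, in time $|I|^{O(k^2/\varepsilon)}$ (Theorem 3.3).

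Here the optimum $\mathrm{OPT}$ is assumed to exist, which is easily tested. No layout need be supplied. For packing, the exponent for width $k$ thus has the same order as the exponent of [7] for $k$ rows.

The difficulty is that partial sums cannot be rounded when constraints are tight, and a solution may be tight in far more rows than it has items. Our main tool, Lemma 2.4, removes an $\varepsilon$-fraction of a solution so that, at every split simultaneously, all but $O(k/\varepsilon)$ items are small compared with the space released. For covering, the room for rounding must come from columns outside the solution, and the solution may keep arbitrarily many large columns. Section 3 shows that at each split these can nevertheless be specified by $O((k^2/\varepsilon)\log|I|)$ bits.

The idea of discarding items to make room for rounding appears in [1, 3, 5, 19]. We also use barycentric spanners [2] and Clarkson's sampling argument [8, 12]. We have not tried to reduce the constants, and for matrices with few rows the earlier algorithms are faster.

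## 2. The packing problem

We begin with problem (1), but everything up to Lemma 2.6 will serve for (2) as well. We assume $k\ge1$ throughout.

The function $\lambda$ is integer-valued, symmetric and submodular, and $\lambda(\emptyset)=0$. For such a function on $N$ elements, Oum and Seymour [17] find a branch-decomposition of width at most $k$, if one exists, in $N^{O(k)}$ steps and evaluations. Subdividing an edge to form a root gives a layout. So we may assume that a layout of width at most $k$ is given.

Both problems can be put in binary form. Zero columns are settled directly. For any other column, $u_j$ may be capped at $\max\{\lceil b_i/a_{ij}\rceil: a_{ij}>0\}$. Write $u_j$ as $1+2+4+\cdots$ plus a remainder, so that the subset sums of these terms are exactly $0,\dots,u_j$. Replace column $j$ and its value by the corresponding multiples, and replace leaf $j$ by a subtree on the new columns. The old nodes gain no rank, and the new nodes have $\lambda\le1$.

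From now on a solution is a set $Y\subseteq C$, and $N=m+n$ is polynomial in $|I|$. We assume $m,n\ge1$. We write $a(Y)$ for the sum of the columns in $Y$, $a_i(Y)$ for its $i$th entry, and $c(Y)$ for the value of $Y$.

Each node $v$ has two *arcs*, $\uparrow v$ and $\downarrow v$. An arc $e$ has a set $C_e$ of columns behind it and a set $R_e$ of rows ahead of it:

$$C_{\uparrow v}=C\cap U_v,\quad R_{\uparrow v}=R\setminus U_v,\qquad C_{\downarrow v}=C\setminus U_v,\quad R_{\downarrow v}=R\cap U_v .$$

Each block $A[R_e,C_e]$ has rank at most $k$.

If $v$ has children $v',v''$, in either order, the *predecessors* of $\uparrow v$ are $\uparrow v'$ and $\uparrow v''$, and those of $\downarrow v'$ are $\downarrow v$ and $\uparrow v''$. The upward arcs of leaves and the downward arc of the root have no predecessors. If $e$ has predecessors $f,g$, then $C_e$ is the disjoint union of $C_f$ and $C_g$, and $R_e\subseteq R_f\cap R_g$.

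Let $\prec$ be the transitive closure of the predecessor relation. The arcs $f\preceq e$ form a binary tree under this relation. They include at most one arc of each node, so there are fewer than $2N$ of them.

An *item* is a copy of a column, located at the leaf of that column. Several items may copy the same column, and we use the notation $a_{ij}$, $a(S)$, $c(S)$ and $j\in C_e$ for items too. Given a non-negative vector $s$ indexed by $R$, a column or item $j$ is *$s$-large at $e$* if $j\in C_e$ and $a_{ij}>s_i$ for some $i\in R_e$. Since $f\preceq e$ implies $R_e\subseteq R_f$,

$$\text{if } f\preceq e,\ j\in C_f \text{ and } j \text{ is } s\text{-large at } e,\text{ then } j \text{ is } s\text{-large at } f.\tag{3}$$

For sets of items $W,S$, let $V_e(W,S)$ be the set of items of $W$ that are $a(S)$-large at $e$. It is disjoint from $S$ and can only shrink when $S$ grows.

**Lemma 2.1** (see [2]). *A finite family of vectors of rank at most $k$ has a subfamily $B$, with $|B|\le k$, such that every member is a linear combination of $B$ with coefficients in $[-1,1]$.*

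**Proof.** Among the bases of the span contained in the family, take one whose determinant has the largest absolute value, and apply Cramer's rule. If the rank is zero, take $B=\emptyset$. □

We call $B$ a *spanner*. If the vectors are non-negative, each of them is at most the sum of the spanner in every coordinate.

**Lemma 2.2.** *Let $S$ contain each item of a finite set $W$ independently with probability $p>0$. Then $\mathrm E\,|V_e(W,S)|\le k/p$ for every arc $e$.*

**Proof.** Let $E_j$ be the event that $j$ is $a(S\setminus\{j\})$-large at $e$. It is independent of the event $j\in S$. For a given $S$, take a spanner $B$ of the items of $S$ in $C_e$, restricted to the rows $R_e$. Any such item $j\notin B$ has $a_{ij}\le a_i(B)\le a_i(S\setminus\{j\})$ for all $i\in R_e$. So $E_j$ holds for at most $k$ items of $S$, and $p\sum_j\Pr[E_j]\le k$. Finally, $j\in V_e(W,S)$ implies $E_j$. □

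A union bound over the arcs would lead to a bound growing with $N$. The next lemma controls all arcs at once by setting some items aside.

**Lemma 2.3.** *With $W,p,S$ as in Lemma 2.2, there is a set $F\subseteq W$, depending on $S$, such that*

(i) *$\Pr[j\in F]\le 1/4$ for each $j\in W$;*

(ii) *for every outcome and every arc $e$, $|V_e(W\setminus F,S)|\le 24k/p$.*

**Proof.** Write $V_e=V_e(W,S)$ and $t=8k/p$. For a node $v$ define the non-random set

$$H_v=\{j\in W:\Pr[j\in V_{\uparrow v}]\ge 1/8\}.$$

By Lemma 2.2, $|H_v|\le t$. At the root, $H_v$ is empty. Let $h(j)$ be the first node $v$ on the path from the leaf of $j$ to the root for which $j\notin H_v$. This node does not depend on $S$.

Call $v$ *crowded* if $|V_{\downarrow v}|>t$. The root is never crowded, and by Markov's inequality any fixed node is crowded with probability at most $1/8$. Put

$$F=\{j\in W: j\in V_{\uparrow h(j)}\ \text{ or }\ h(j)\text{ is crowded}\}.$$

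Each alternative has probability at most $1/8$, which proves (i). By (3),

$$\text{if } j\in V_{\uparrow v}\setminus F,\text{ then } h(j)\text{ is a proper ancestor of } v.\tag{4}$$

Hence $V_{\uparrow v}\setminus F\subseteq H_v$, which proves (ii) for upward arcs.

Now consider $\downarrow v$. Let $w$ be the first uncrowded node on the path from $v$ to the root, possibly $v$ itself. Let $j\in V_{\downarrow v}\setminus F$, and choose a row $i\in U_v$ with $a_{ij}>a_i(S)$. If the leaf of $j$ is outside $U_w$, then $j\in V_{\downarrow w}$, and there are at most $t$ such items.

Suppose the leaf of $j$ is in $U_w$. It is outside $U_v$. Let $z$ be its lowest common ancestor with $v$, and let $z'$ be the child of $z$ towards $j$. Since $i\notin U_{z'}$, we have $j\in V_{\uparrow z'}$. By (4), $h(j)$ is $z$ or an ancestor of $z$, so it lies on the path from $v$ to the root. It is uncrowded because $j\notin F$, and so it is $w$ or an ancestor of $w$. Therefore $j\in H_{w'}$ for one of the two children $w'$ of $w$. There are at most $2t$ such items, giving $3t$ in all. □

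**Lemma 2.4.** *For every finite set $X$ of items and every $0<\eta\le1$, there is a random set $S\subseteq X$ such that*

(i) *$\Pr[j\in S]\le\eta$ for each $j\in X$;*

(ii) *for every outcome and every arc $e$, $|V_e(X,S)|\le 96k/\eta$.*

*In particular, some outcome also has $c(S)\le\eta\,c(X)$.*

**Proof.** Let $p_\ell=2^{\ell-1}\eta$ for $\ell\ge0$, and let $q$ be the least index with $p_q\ge1$. Put $W_0=X$. For $\ell<q$, apply Lemma 2.3 to $W_\ell$ and $p_\ell$ with fresh random choices. Call the sample $S_\ell$ and the set put aside $W_{\ell+1}$. Finally let $S_q=W_q$ and $S=S_0\cup\dots\cup S_q$.

We have $\Pr[j\in W_\ell]\le4^{-\ell}$, so

$$\Pr[j\in S]\le\sum_{\ell\ge0}4^{-\ell}p_\ell=\eta .$$

An item of $V_e(X,S)$ is not in $W_q$, so it lies in $W_\ell\setminus W_{\ell+1}$ for some $\ell<q$. It is $a(S_\ell)$-large at $e$, since $S_\ell\subseteq S$. Hence $|V_e(X,S)|\le\sum_{\ell\ge0}24k/p_\ell=96k/\eta$. □

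Randomness is used only in this existence proof. The search itself is a dynamic program.

Suppose each arc $e$ has a list $\mathcal Z_e$ of subsets of $C_e$. Put $\delta=1/(2k^2N^2)$. A *message* on $e$ is a vector $y=\mathbf 1_Z+\gamma$ indexed by $C$, where $Z\in\mathcal Z_e$, the vector $\gamma$ is supported on at most $k$ columns of $C_e$, and the entries of $\gamma$ are multiples of $\delta$ in $[-N,N]$. There are at most $|\mathcal Z_e|N^{O(k)}$ messages on $e$, since we may assume $k=O(N)$.

An *upper certificate* for $Y\subseteq C$ is a choice of a message $y_e$ on every arc such that

(a) $(Ay_e)_i\ge a_i(Y\cap C_e)$ for all $i\in R_e$, if $e$ has no predecessors;

(b) $(Ay_e)_i\ge (Ay_f)_i+(Ay_g)_i$ for all $i\in R_e$, if $e$ has predecessors $f,g$;

(c) $(Ay_{\downarrow i})_i\le b_i$ for every row $i$.

A *lower certificate* is defined by reversing all three inequalities.

**Algorithm D.** This algorithm finds a set of greatest value having an upper certificate, or a set of least value having a lower certificate. Working upwards, compute a table at each node $v$, indexed by the pairs $(y_{\uparrow v},y_{\downarrow v})$.

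At a column leaf $j$, record the better of the values $0$ (omit $j$) and $c_j$ (take $j$), among those allowed by (a). At a row leaf, record $0$ if (c) holds. At a node $v$ with children $v',v''$, record the best sum of two entries of the children for which (b) holds on $\uparrow v$, $\downarrow v'$ and $\downarrow v''$. An entry with no allowed choice is undefined. Take the best entry at the root and trace back the set $Y$.

**Lemma 2.5.** *Algorithm D finds a best certified set in time polynomial in $|I|$ and the number of messages. A set with an upper certificate has $a(Y)\le b$, and a set with a lower certificate has $a(Y)\ge b$.*

**Proof.** The conditions tested at a node involve only its own two messages and those of its children. These are all the conditions, except (a) on arcs with $C_e=\emptyset$, where it holds automatically. So the recursion is exact, and it examines only six-tuples of messages.

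For an upper certificate, induction along $\prec$ gives $(Ay_e)_i\ge a_i(Y\cap C_e)$ for all $e$ and $i\in R_e$. Since $C_{\downarrow i}=C$, condition (c) gives $a_i(Y)\le b_i$. The lower case is symmetric. □

**Lemma 2.6.** *Let $Y\subseteq C$ and $s\ge0$. Suppose that for every arc $e$ some $Z_e\in\mathcal Z_e$ agrees with $Y$ on all columns that are $s$-large at $e$. Then*

(i) *if $a(Y)+s/(kN)\le b$, the set $Y$ has an upper certificate;*

(ii) *if $a(Y)-s/(kN)\ge b$, the set $Y$ has a lower certificate.*

**Proof.** (i) Let $C_e^0$ consist of the columns of $C_e$ that are not $s$-large at $e$. By (3), $f\prec e$ implies $C_f^0\subseteq C_e^0$. Let $B_e$ be a spanner of the columns $C_e^0$ restricted to $R_e$.

By induction along $\prec$ we construct $y_e$ and an error vector $r_e$, supported on $B_e$ and with entries in $[0,\delta)$. The vector

$$d_e=\mathbf 1_{Y\cap C_e}-\mathbf 1_{Z_e}+\sum_{f\prec e}r_f$$

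is supported on $C_e^0$, and $\|d_e\|_1\le n+2Nk\delta\le N$. By Lemma 2.1 there is a vector $\gamma'$ supported on $B_e$, with entries in $[-N,N]$, such that $A\gamma'$ and $Ad_e$ agree on $R_e$. Round its entries up to multiples of $\delta$ to get $\gamma$. Put $r_e=\gamma-\gamma'$ and $y_e=\mathbf 1_{Z_e}+\gamma$. Then $y_e$ is a message, and

$$(Ay_e)_i=a_i(Y\cap C_e)+\sum_{f\preceq e}(Ar_f)_i\qquad(i\in R_e).\tag{5}$$

By (5), conditions (a) and (b) hold, with excess $(Ar_e)_i\ge0$.

If $f\preceq{\downarrow i}$, then $i\in R_f$, so every $j\in B_f$ has $a_{ij}\le s_i$. Thus $(Ar_f)_i\le k\delta s_i$, and

$$(Ay_{\downarrow i})_i\le a_i(Y)+2Nk\delta s_i=a_i(Y)+s_i/(kN)\le b_i .$$

(ii) Round down instead. The entries of $r_e$ lie in $(-\delta,0]$, and the same computation applies with the inequalities reversed. □

The packing scheme needs only lists of small sets.

**Algorithm P$_\varepsilon$.** Let $\mathcal Z_e$ consist of all subsets of $C_e$ with at most $96k/\varepsilon$ elements. Apply Algorithm D for upper certificates.

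**Theorem 2.7.** *Let problem (1) have a matrix of width at most $k$ and a finite optimum, and let $0<\varepsilon<1$.*

(i) *Algorithm P$_\varepsilon$ takes time $|I|^{O(k/\varepsilon)}$.*

(ii) *It returns a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$.*

**Proof.** (i) Each arc has $N^{O(k/\varepsilon)}$ messages. Apply Lemma 2.5.

(ii) Let $X$ be an optimal set. Take $S$ from Lemma 2.4 with $\eta=\varepsilon$ and $c(S)\le\varepsilon c(X)$. Put

$$Y=X\setminus S,\qquad s=a(S),\qquad Z_e=V_e(X,S).$$

Then $Z_e\in\mathcal Z_e$, and $Z_e$ is exactly the set of columns of $Y$ that are $s$-large at $e$. Also $a(Y)+s/(kN)\le a(X)\le b$. By Lemma 2.6, $Y$ has an upper certificate. By Lemma 2.5, the output is feasible and has value at least $c(Y)\ge(1-\varepsilon)c(X)$. □

The lists do not depend on $c$, and this has a polyhedral consequence. For one row and for $k$ rows, formulations independent of $c$ were given by Bienstock [3] and Pritchard [19].

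**Corollary 2.8.** *Let $A\ge0$ have width at most $k$, let $b\ge0$ and $0<\varepsilon<1$, and let $P=\operatorname{conv}\{x\in\{0,1\}^n:Ax\le b\}$. There is a polytope $P'$ with $(1-\varepsilon)P\subseteq P'\subseteq P$ that is the projection of a linear system of size $N^{O(k/\varepsilon)}$.*

**Proof.** Let $P'$ be the convex hull of the incidence vectors of the sets certified in Algorithm P$_\varepsilon$. Then $P'\subseteq P$. For any feasible $X$, the preceding proof certifies $X\setminus S$ for every outcome of Lemma 2.4, and $\mathrm E\,\mathbf 1_{X\setminus S}\ge(1-\varepsilon)\mathbf 1_X$. Subsets of certified sets are certified, so $(1-\varepsilon)\mathbf 1_X\in P'$.

The linear system is the usual one for a dynamic program [16]. Give each node a probability distribution on the local choices allowed by Algorithm D. Require each node and its parent to induce the same distribution on their two common messages. Let $x_j$ be the probability that leaf $j$ is taken. Every certificate gives a solution, and sampling from the root downwards shows that every solution is a mixture of certificates. □

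**Remark.** The binary multiple-choice and multi-dimensional problems of [7] are instances of (1). The integer multiple-choice problem becomes one, at the loss of a factor $1+\varepsilon$, if each alternative is listed with the multiplicities $\lceil(1+\varepsilon)^t\rceil$ that fit.

## 3. The covering problem

We turn to problem (2) in binary form. Let $Q$ be an optimal cover. We may assume $Q\ne\emptyset$, since otherwise $b=0$.

To create a surplus we must add columns from outside $Q$. The affordable ones may be much smaller than the columns of $Q$, so the large columns of $Q$ cannot be listed one by one. We shall describe them by cost thresholds on subtrees. This requires a shallow layout, obtained by a standard argument (compare [9]).

**Lemma 3.1.** *A layout of width at most $k$ can be converted in polynomial time into one of width at most $14k$ and height $O(\log N)$.*

**Proof.** From the definition, $\lambda(U\cup U')\le\lambda(U)+\lambda(U')$. Call a connected set of nodes a *piece* if at most two edges leave it. The leaves outside a piece form the union of at most two sets, each of which is some $U_v$ or its complement. So the leaves inside it have $\lambda\le2k$.

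Delete a centroid from a piece. This leaves at most three components, each with at most half of the nodes. All are pieces, except possibly one with three leaving edges. In that one, delete the median of the inner ends of these three edges. At most three components remain, and they are pieces.

The original piece is thus divided into at most five pieces of at most half its size and at most two single nodes. Lay out the rows and columns in each part recursively, ignoring parts that contain none, and join the results by a binary tree of height at most 3. Starting with the whole tree gives height $O(\log N)$. Each new set $U_v$ is a union of at most seven sets with $\lambda\le2k$. □

We use this layout for the rest of the section and rename its width bound $k$. Let $D$ be the largest number of nodes on a path from the root to a leaf. Then $D=O(\log N)$ and $D\le N$.

**Lemma 3.2.** *There are numbers $\theta(v)$ on the nodes such that*

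(i) *$\theta(\mathrm{root})$ is one of the costs $c_j$, and $\theta(v)\in\{\theta(w),\theta(w)/4\}$ whenever $v$ is a child of $w$;*

(ii) *$c_j\le\theta(v)$ for all $j\in Q\cap U_v$;*

(iii) *$\sum_v\theta(v)\le 8D\,c(Q)$.*

**Proof.** Give the root the value $\max_{j\in Q}c_j$ and call it *tight*. Let $v$ be a child of $w$. If $Q\cap U_v$ contains a column of cost greater than $\theta(w)/4$, put $\theta(v)=\theta(w)$ and call $v$ tight. Otherwise put $\theta(v)=\theta(w)/4$. Properties (i) and (ii) follow by induction.

Each tight node $v$ has a column $j\in Q\cap U_v$ with $\theta(v)\le4c_j$, and each column lies in at most $D$ sets $U_v$. So the tight nodes contribute at most $4D\,c(Q)$.

Assign every other node to its nearest tight ancestor $w$. At distance $d$ below $w$ there are at most $2^d$ such nodes, each with value $4^{-d}\theta(w)$. Their total is at most $\theta(w)$, which gives (iii). □

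Put $M=768k^2D/\varepsilon$. A *description* consists of:

1. a subtree $K$ of the layout containing the root, in which each node has either both of its children or neither, and which has at most $M+D$ internal nodes;
2. numbers $\theta(v)$ on $K$ satisfying Lemma 3.2(i);
3. a set of marked leaves of $K$.

It describes the set

$$Z=\bigcup_{v\text{ marked}}\{j\in C\cap U_v: c_j\le\theta(v)\}.$$

**Algorithm C$_\varepsilon$.** Enumerate all descriptions. Let $\mathcal Z_e$ consist of the described sets that are contained in $C_e$. Apply Algorithm D for lower certificates.

**Theorem 3.3.** *Let problem (2) be feasible and have a matrix of width at most $k$, and let $0<\varepsilon<1$.*

(i) *Algorithm C$_\varepsilon$ takes time $|I|^{O(k^2/\varepsilon)}$.*

(ii) *It returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** (i) A description is determined by the value at the root and three bits for each node of $K$, listed in preorder. The bits say whether the node is internal, whether its value is divided by 4, and whether it is marked. Hence there are at most $n\,2^{O(M+D)}=N^{O(k^2/\varepsilon)}$ descriptions. Apply Lemma 2.5.

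(ii) By Lemma 2.5 it suffices to exhibit a set of cost at most $(1+\varepsilon)c(Q)$ with a lower certificate.

Take $\theta$ from Lemma 3.2. For each node $v$ let

$$J_v=\{j\in (C\cap U_v)\setminus Q: c_j\le\theta(v)\},$$

and let $G_v$ be a spanner of the columns $J_v$ restricted to the rows $R\setminus U_v$. Let $X$ contain a separate item $(v,j)$, copying column $j$, for every node $v$ and every $j\in G_v$. Then

$$c(X)\le k\sum_v\theta(v)\le 8kD\,c(Q).$$

Apply Lemma 2.4 with $\eta=\varepsilon/(8kD)$. We get $S\subseteq X$ with

$$c(S)\le\varepsilon\,c(Q),\qquad |V_e(X,S)|\le M\quad\text{for all arcs }e.\tag{6}$$

Let $S^*$ be the set of columns copied by items of $S$. It is disjoint from $Q$. Put $Y=Q\cup S^*$ and $s=k\,a(S)$. Then $c(Y)\le(1+\varepsilon)c(Q)$. A column has at most $D\le N$ copies in $X$, so $s\le kN\,a(S^*)$ and

$$a(Y)-s/(kN)\ge a(Q)\ge b .$$

By Lemma 2.6, it remains to find, for each arc $e$, a described set $Z_e\subseteq C_e$ that agrees with $Y$ on the columns that are $s$-large at $e$. No column of $S^*$ is $s$-large, so agreement with $Q$ is enough.

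Fix an arc $e$ of a node $w$. Say that $v$ is *behind* $e$ if $U_v\subseteq U_w$ when $e={\uparrow w}$, or if $U_v\cap U_w=\emptyset$ when $e={\downarrow w}$. In both cases $C\cap U_v\subseteq C_e$ and $R_e\subseteq R\setminus U_v$. Call $v$ *mixed* if it is behind $e$ and $J_v$ contains a column that is $s$-large at $e$.

There are at most $M$ mixed nodes. Indeed, if $v$ is mixed, then for some $j\in J_v$ and $i\in R_e$,

$$k\,a_i(S)<a_{ij}\le a_i(G_v).$$

Since $|G_v|\le k$, some $j'\in G_v$ has $a_{ij'}>a_i(S)$, so $(v,j')\in V_e(X,S)$. Different nodes give different items, and (6) applies.

Grow $K$ from the root, adding the two children of a node whenever that node is a proper ancestor of $w$ or a mixed non-leaf of the layout. Then $K$ has at most $M+D$ internal nodes. Give it the values $\theta$, and mark those leaves of $K$ that are behind $e$ and not mixed. The described set $Z_e$ is contained in $C_e$.

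Let $j$ be $s$-large at $e$, and let $v$ be the leaf of $K$ with $j\in U_v$. As $v$ is not a proper ancestor of $w$, the set $U_v$ is contained in $U_w$ or disjoint from it. Since $j\in C_e$, it follows that $v$ is behind $e$. There are two cases.

- If $v$ is mixed, it was not expanded only because it is a leaf of the layout. Then $J_v=\{j\}$, so $j\notin Q$. As $v$ is unmarked, $j\notin Z_e$.
- If $v$ is not mixed, it is marked and $j\notin J_v$. If $j\in Q$, Lemma 3.2(ii) gives $j\in Z_e$. If $j\notin Q$, then $c_j>\theta(v)$, so $j\notin Z_e$.

Thus $Z_e$ has the required property. □

## 4. The problems of width one

A note at the end of [7] raises the question of whether the method of Ibarra and Kim [13], which gives time polynomial in $1/\varepsilon$, extends to several constraints. For packing with two rows it does not, unless P = NP [15]. For binary packing with two rows, even time $f(\varepsilon)|I|^{O(1)}$ is impossible unless FPT = W[1] [14]. These matrices have width at most 2, so only width 1 remains to be settled.

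**Theorem 4.1.** *For matrices of width at most 1, the guarantees of Theorems 2.7(ii) and 3.3(ii) can be attained in time polynomial in $|I|$ and $1/\varepsilon$.*

**Proof.** Use the binary form and a layout of width at most 1. For packing, delete the columns that do not fit by themselves and let $\hat c$ be the largest remaining value. For covering, try each cost $\hat c$ as the largest in an optimal solution and delete the dearer columns. The case $\hat c=0$ is trivial.

Round the values to multiples of $\varepsilon\hat c/n$, downwards for packing and upwards for covering. For the correct $\hat c$, this changes the value of any set by at most $\varepsilon\,\mathrm{OPT}$. It leaves $O(n^2/\varepsilon)$ possible totals, and we solve the rounded problem exactly.

At each node $v$, one of the two blocks defining $\lambda(U_v)$ is zero, and the other is $pq^{T}$ for non-negative vectors $p,q$.

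Suppose the block of $\downarrow v$ is zero. Then the rows in $U_v$ depend only on $Y\cap U_v$, and we discard subsets that violate them. Any other subset affects the remaining rows only through the number $\sum_{j\in Y\cap U_v}q_j$. A smaller number is better for packing, and a larger one for covering.

Suppose the block of $\uparrow v$ is zero. Then $Y\cap U_v$ affects only the rows in $U_v$. They hold exactly when $\sum_{j\in Y\setminus U_v}q_j$ is at most (for covering, at least) a threshold determined by $Y\cap U_v$, possibly infinite. The more permissive threshold is better.

In either case, of two subsets of $C\cap U_v$ with the same value, the better can replace the other in any feasible solution. Work upwards, forming all unions of subsets stored at the two children and keeping one best subset for each value. Successive replacement turns an optimal solution into a feasible set of the same value stored at the root. □

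**Remark.** Non-negativity cannot be dropped from Theorem 2.7. With signed entries, two rows express the equation $\sum_j w_jx_j=t\,x_0$ in binary variables, and any multiplicative approximation of the maximum of $x_0$ decides subset sum. We do not know whether the exponent $O(k^2/\varepsilon)$ in Theorem 3.3 can be lowered to $O(k/\varepsilon)$.
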